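# On the Specialization of Neurons That Name Their Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that must output a separate one-hot label for each training example has been given a task with no compositional structure. We ask what its hidden neurons specialize to. We work in the space of datasets of Jarvis et al. (2023), with $m$ random examples described by $n$ binary features, and study one-hidden-layer ReLU networks of minimum norm. We prove that the neurons become conjunctions of two features. For $m$ between roughly $n$ and $n^2$ this holds approximately, for almost all of the weight, even when a copy of the label is supplied as an input. With a linear skip connection, no such input, and $m$ between roughly $n^{5/4}$ and $n^2$, it holds exactly, for every neuron of every minimizer. The cause is the equality case of Khintchine's inequality. We then derive the limiting test error of a compositional output that shares these neurons. For an XOR rule it is $\theta/(1+\theta)$, where $\theta$ measures the intensity of the one-hot labels, whereas a separate module has vanishing error.

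## 1 Introduction

Someone learning the names of a room full of strangers often does so through combinations of traits: the tall one with glasses, the quiet one with red hair. The names are arbitrary, yet learning them draws attention to features that many people share.

Jarvis et al. (2023) built this contrast into a space of datasets. Each example has *compositional* features, given by a binary pattern, and *non-compositional* features, given by a one-hot name. In their linear networks the names are mostly copied from input to output, and specialization has to be imposed through the architecture. In their non-linear CMNIST experiment no names are present in the input, so the network has to compute them, and doing so harms a compositional output that shares its hidden layers. What the hidden neurons compute in order to produce the names was not studied.

We answer this question for one hidden layer of ReLU neurons with vanishing weight decay. Names do not refer to any feature and weight decay is rotation invariant, so one might expect dense, unstructured neurons. The opposite occurs. In particular,

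- We show that a neuron of unit norm has the largest non-linear component exactly when it is a conjunction of two features, and that this maximum is sharp.
- We find the minimum cost of naming $m$ examples, including its leading constant, and show that every nearly optimal network is built almost entirely from approximate conjunctions.
- We show that, with a skip connection and no names in the input, every neuron of every optimal network is an exact conjunction.
- We compute the function that a compositional output learns when it shares these neurons, and hence its limiting test error.

The main text states the results and sketches the arguments. Complete proofs are in the appendices.

## 2 Background

With weight decay, a wide ReLU network minimizes a convex cost on functions (Savarese et al., 2019; Ongie et al., 2020). In high dimension the optimal neurons are known in few cases. Wang et al. (2022) give conditions for recovering planted neurons. Bronstein et al. (2022) find neurons aligned with the clauses of a read-once formula, and Morwani et al. (2024) solve symmetric algebraic tasks with polynomial activations. Abedsoltan et al. (2026) show that gradient flow specializes neurons to clusters of the data. In these works the neurons reflect structure in the labels, whereas our labels have none. For the full parity (Ardeshir et al., 2023) and for arbitrary scalar labels (Bubeck et al., 2020), the order of the necessary weight has been studied, but the minimizers have not been identified.

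Outputs that share a hidden layer influence one another (Lippl & Lindsey, 2024). Nakhleh et al. (2024) show that, with many tasks, each output approximately solves a kernel problem. In more than one dimension their kernel is expressed through the unknown optimal neurons. We determine those neurons for one-hot tasks. Lippl & Stachenfeld (2025) study how conjunctive features limit compositional generalization when the representation is fixed in advance. Here the representation is learned.

Predicting the index of an example is also a method of self-supervised learning (Balestriero, 2023). Reizinger et al. (2024) prove that it identifies latent variables up to a linear map, in a model with many views of each instance. Our setting has one view, and the conclusion concerns individual neurons.

Our proofs use several established ideas. Szarek (1976) found the extremizers of Khintchine's inequality, Latała & Oleszkiewicz (1994) gave the argument through influences that we adapt, and De et al. (2016) proved a robust form. We use the variational form of a multi-task penalty, as in Argyriou et al. (2008). We certify optimality with a dual matrix, as is standard in sparse recovery and in several of the works above.

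## 3 A Space of Subsampled Datasets

Draw $x^1,\dots,x^m$ independently and uniformly from $\{-1,1\}^n$. The *name* of example $\alpha$ is its one-hot vector in $\mathbb R^m$, multiplied by $r>0$. Its input is $(x^\alpha,\xi^\alpha)$, where $\xi^\alpha$ consists of $k_x\ge0$ copies of the name. Its output consists of a compositional part $g(x^\alpha)\in\mathbb R^{n_y}$ and $k_y\ge1$ copies of the name.

When $g$ lists $n_y$ of the features we call it a *feature readout*. This case is a random training sample from a dataset of Jarvis et al., with $n=n_x$ and with the columns that vanish on the sample removed. Section 6 allows other rules $g$. The intensity of the non-compositional outputs is
$$\theta=k_yr^2/m .$$

We consider networks of any finite width,
$$f(x,\xi)=\sum_\nu a_\nu\,\sigma(w_\nu\cdot x+v_\nu\cdot\xi+b_\nu)+\ell(x),\qquad \sigma(z)=\max(z,0),$$
where the affine map $\ell$ is an optional skip connection. As in Ongie et al. (2020) and Nakhleh et al. (2024), weight decay does not act on the biases or on $\ell$. By homogeneity we normalize $\|(w_\nu,v_\nu)\|=1$, and the penalty becomes the *cost* $\sum_\nu\|a_\nu\|$. We call $\|a_\nu\|$ the *weight* of neuron $\nu$ and discard neurons of weight zero. A *minimizer* is a network of least cost among those that fit the training set exactly.

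Limits are taken as $n\to\infty$. We write $a\ll b$ for $a/b\to0$, and "with high probability" means with probability tending to one. We use two ranges of sample size, where $A$ is a sufficiently large absolute constant:
$$n\log n\ll m\ll n^2/\log^3n, \tag{1}$$
$$n^{5/4}\log^An\le m\le n^2/\log^An. \tag{2}$$

### 3.1 Specialization as Reading Two Features

**Definition 3.1.** Let $\mathcal W$ be the set of $w\in\mathbb R^n$ with $w\cdot x=(\pm x_i\pm x_j)/\sqrt2$ for some $i\ne j$. A *pair neuron* has $w\in\mathcal W$, $v=0$ and $b=0$. We write $d_\nu$ for the Euclidean distance from $(w_\nu,v_\nu,b_\nu)$ to the nearest pair neuron.

A pair neuron outputs $\sqrt2$ when its two features both take their preferred signs, and zero otherwise. It is therefore an AND gate.

There are $p=\binom n2$ pairs $e=\{i,j\}$, and we put $\chi_e(x)=x_ix_j$. Since
$$\sqrt8\,\sigma\big((x_i+x_j)/\sqrt2\big)=(1+x_i)(1+x_j),$$
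and similarly for the other signs, $\sqrt8$ times a pair neuron is $\pm\chi_e$ plus an affine function.

## 4 The Non-linear Component of a Single Neuron

Affine functions span only $n+1$ of the $m$ dimensions needed to name the examples. The rest must come from the non-linear components of neurons, so we first ask which neuron supplies the most.

For a function $h$ on the cube, let $\hat h(S)$ denote its Fourier coefficients and $\|h\|$ its $L^2$ norm under the uniform distribution. Let $\Pi h$ be $h$ with its constant and linear Fourier terms removed.

**Observation 4.1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\|w\|=1$, $b\in\mathbb R$ and $h(x)=\sqrt8\,\sigma(w\cdot x+b)$. If $\delta$ is the distance from $(w,b)$ to $\mathcal W\times\{0\}$, then*
$$\|\Pi h\|^2\le1-c\min(\delta,1).$$
*Pair neurons have $\|\Pi h\|=1$.*

*Proof Sketch:* For $b=0$ we have $\|\Pi h\|^2=2-2(\mathbb E|w\cdot x|)^2$, and the claim is the robust Khintchine inequality of De et al. (2016). A small bias can be treated as the weight of one more random sign. A large bias moves Fourier mass to odd degrees, where it is used inefficiently. See Appendix D.1.

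For comparison, an unbiased neuron with many small weights has $\|\Pi h\|^2\approx2-4/\pi\approx0.73$. It matters that the loss in Observation 4.1 is *linear* in $\delta$. Small sampling errors would displace a smooth maximum, but they cannot displace this one.

## 5 The Emergence of Specialization

Our first result holds with or without biases, a skip connection, or names in the input.

**Observation 5.1.** *Assume (1). Let $g$ be a feature readout with $n_y\ll r\sqrt{k_ym}$, and let $k_xr^2\ll m$. With high probability the infimal cost of fitting the training set is*
$$(1+o(1))\,r\sqrt{8k_ym},$$
*and every fitting network whose cost is within a factor $1+o(1)$ of the infimum satisfies*
$$\sum_\nu\|a_\nu\|\min(d_\nu,1)^2=o\Big(\sum_\nu\|a_\nu\|\Big).$$

*Proof Sketch:* The functions $\chi_e$ form a nearly tight frame on the sample, which gives a network of pair neurons with the stated cost. For the lower bound we project away the affine functions and take the trace of the name outputs. Observation 4.1 limits how much each neuron can contribute to this trace. See Appendix D.2.

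Since $d_\nu\ge\|v_\nu\|$, a vanishing share of the first-layer weight lies on the non-compositional inputs. The network is handed the answer and still computes it from pairs of features. This reverses the behaviour of the linear networks of Jarvis et al., in which all but $n_x$ of the modes connect only names to names.

The condition on $k_x$ is needed. Copying the names costs $m\sqrt{k_y/k_x}$, which is less than $r\sqrt{8k_ym}$ once $k_xr^2>m/8$.

With a skip connection the specialization becomes exact.

**Observation 5.2.** *Assume (2). Let $k_x=0$, include the skip connection, and let $g$ be any feature readout, possibly empty. With high probability:*

1. *a minimizer exists, and every neuron of every minimizer is a pair neuron;*
2. *all minimizers give the same total weight to each pair and compute the same function on the cube;*
3. *the distribution of weight over the $p$ pairs is within $o(1)$ of uniform in total variation.*

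*Proof Sketch:* We first optimize over pair neurons alone and show that the optimal weights are nearly uniform. This implies that the dual matrix of the restricted problem is close to an isometry in operator norm. Moving a distance $\delta\le1$ away from a pair neuron then gains at most $o(\delta)$ from the particular sample, and loses $c\delta$ by Observation 4.1. Hence no other neuron can enter an optimal network. See Appendix D.3.

The architecture and the cost have no preferred input coordinates. If the network sees $Ox$ for an unknown orthogonal matrix $O$, its weight vectors lie exactly in $O\mathcal W$. Naming the examples is therefore enough to align the neurons with pairs of hidden features.

The upper end of (2) is optimal up to logarithms. Pair neurons and affine functions span at most $p+n+1$ dimensions, so they cannot name more examples than this.

## 6 Modularity and Generalization

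We now ask what these neurons do to a compositional output. In a sufficiently wide linear network the converged map to the compositional outputs does not depend on $k_y$. In the formulas of Jarvis et al., the factor $k_yr^2+2^{n_x}$ cancels at convergence from both norms into those outputs. Interference of the kind seen on CMNIST therefore calls for a non-linear analysis.

Let $g$ be a fixed function of a fixed set of features. We take $k_x=0$ and include the skip connection. Write $f_g$ for the compositional outputs of the network. The *test error* is $\|f_g-g\|^2$, averaged over the whole cube.

**Observation 6.1.** *Assume (2), and hold $\theta>0$ fixed. Suppose that either*

- *(a) each coordinate of $g$ depends on at most two features, or*
- *(b) $\theta\ge C_0\|\Pi g\|^2$, where $C_0$ is an absolute constant.*

*Then the conclusions of Observation 5.2 hold, and $\|f_g-g_\theta\|\to0$ in probability, where*
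$$g_\theta=(g-\Pi g)+\sum_e\left(1-\sqrt{\frac{\theta}{\theta+\|\hat g(e)\|^2}}\right)\hat g(e)\,\chi_e .$$
*Consequently the test error converges in probability to*
$$\sum_e\frac{\theta\,\|\hat g(e)\|^2}{\theta+\|\hat g(e)\|^2}+\sum_{|S|\ge3}\|\hat g(S)\|^2. \tag{3}$$

*Proof Sketch:* A pair that is relevant to $g$ receives extra weight, of an amount that we compute. It carries only part of its Fourier coefficient. The remainder of the training labels is fitted by the many pairs already present for naming, whose combined output has vanishing mean square on the cube. See Appendix D.3.

We compare this with an output-partitioned network, in which the compositional outputs have their own hidden layer. The cost then separates, so this module is trained on $g$ alone.

**Observation 6.2.** *If $n\log n\ll m\le n^2$, then with high probability every minimizer for the labels $g$ alone has test error $O(\sqrt{n\log n/m})$.*

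*Proof Sketch:* The rule $g$ has bounded cost, and networks of bounded cost obey a uniform law of large numbers. Bounds of this type are standard; see Wei et al. (2019) for XOR. A proof is in Appendix D.4.

For the XOR rule $g=x_1x_2$, the separate module has vanishing error, while the shared network has error
$$\frac{k_yr^2}{k_yr^2+m}+o(1).$$
Scaling a single block of names so that each output has unit mean square on the training set gives $\theta=1$, and hence error $1/2$. For $g=x_1x_2x_3$ and $\theta\ge C_0$, the shared network converges to the zero function throughout (2). The separate module learns the same rule from nearly linearly many examples.

## 7 Discussion

We have shown that labels with no structure can give a hidden layer a rigid, interpretable structure. The specialization is set by the input distribution and the activation function. It has a price for other outputs, which is given by (3): linear rules are unaffected, pairwise rules are shrunk, and higher-order rules are lost when the names are intense enough. Modularity removes this price.

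Our results concern global minimizers of the norm, and we do not prove that gradient descent reaches them. They give a solvable analogue of the CMNIST experiment and do not cover its convolutional network. Exact specialization is proved only with a skip connection and for $m$ above roughly $n^{5/4}$. Without the skip connection, or between $n\log n$ and that point, we have the approximate statement of Observation 5.1. We also leave open the limiting error of higher-order rules at small $\theta$. Finally, beyond $n^2$ examples the pairs are exhausted, and it would be interesting to know whether conjunctions of three features take their place.

## A Notation and Standard Tools

The *sample vector* of a function $h$ is $\bar h=m^{-1/2}(h(x^\alpha))_{\alpha\le m}$. Let $X$ have as columns the sample vectors of $1,x_1,\dots,x_n$. Let $Q$ be the orthogonal projection onto their span, and let $P=I-Q$. Put
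$$\phi_e=\bar\chi_e,\qquad \psi_e=P\phi_e,\qquad \Phi=[\phi_e]_e,\qquad H=\frac mp\Phi\Phi^T-I .$$
For $\Delta\in\mathbb R^p$ put $K_\Delta=\sum_e\Delta_e\phi_e\phi_e^T$. Each $\phi_e$ has entries $\pm m^{-1/2}$. Hence $H$ has zero diagonal, and every diagonal entry of $K_\Delta$ equals $\sum_e\Delta_e/m$.

For matrices, $\|\cdot\|$ and $o(1)$ refer to the operator norm. A matrix of the form $PNP$ is inverted on the range of $P$, and the inverse is extended by zero. We write $a\lesssim b$ for $a=O(b)$. Implied constants may depend on the fixed $g$ and $\theta$ of Section 6.

We use the following published results.

**(T1)** (De et al., 2016, Theorem 9 of the arXiv version.) There is an absolute $c_0>0$ such that, in every dimension, every unit vector $w$ satisfies $\mathbb E|w\cdot x|\ge1/\sqrt2+c_0\operatorname{dist}(w,\mathcal W)$.

**(T2)** (Tropp, 2012; 2015.) Let $R=\sum_iR_i$ be a sum of independent positive semidefinite $N\times N$ matrices. Then
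$$\mathbb E\|R\|\le2\|\mathbb ER\|+C\log(2N)\,\mathbb E\max_i\|R_i\| .$$
If $\|R_i\|\le L$ and $\mathbb ER\succeq\mu I$, then $\Pr(\lambda_{\min}(R)\le\mu/2)\le Ne^{-\mu/(8L)}$.

**(T3)** (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013, Theorem 12.31.) Take $N$ orthonormal functions bounded by $1$, and suppose that $m\ge C\varepsilon^{-2}s\log^4N$. With probability at least $1-N^{-\log^3N}$, every set of at most $s$ of their sample vectors has a Gram matrix within $\varepsilon$ of the identity.

We also use Bernstein's inequality for sub-exponential variables and the bound $\mathbb E\|X\|^4\lesssim1$ for $m\ge n$ (Vershynin, 2018).

Finally, let $V\subseteq\{1,\dots,m\}$ be a uniformly random subset. For a matrix $N$, let $N_{V,V^c}$ keep only the entries in $V\times V^c$. Then the off-diagonal part of $N$ equals $4\,\mathbb E_VN_{V,V^c}$. We call this identity *decoupling*.

## B Sampling Estimates

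### B.1 A Uniform Law for Neurons

Let $\mathcal F$ consist of the $\chi_e$, the coordinates of $g$, and all functions
$$q=|\rho z+l|-\rho|z|. \tag{4}$$
Here $\rho\ge0$, the function $l$ is affine with $\|l\|=1$, and $z$ is either a constant $\pm1$ or a function $(\pm x_i\pm x_j)/2$. Taking $z=1$ and $\rho$ large shows that every such $l$ belongs to $\mathcal F$.

For $\|w\|=1$, the choice $\rho z=b$ and $l=w\cdot x$ gives
$$\sqrt8\,\sigma(w\cdot x+b)=\sqrt2\,q+\text{affine},\qquad q\in\mathcal F. \tag{5}$$

**Lemma B.1.** *Let $n\log n\ll m\le n^2$ and $\eta=\sqrt{n\log n/m}$. With high probability, uniformly over $q,q'\in\mathcal F$,*
$$\langle\bar q,\bar q'\rangle=\langle q,q'\rangle+O(\eta),\qquad \langle P\bar q,P\bar q'\rangle=\langle\Pi q,\Pi q'\rangle+O(\eta).$$
*Moreover $X^TX=I+O(\eta)$, and the least-squares affine fit to $q$ on the sample is within $O(\eta)$ of $q-\Pi q$ in $L^2$.*

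*Proof.* A function of the form (4) satisfies $|q|\le|l|\le\sqrt{n+1}$. In particular the class is uniformly sub-Gaussian.

In the supremum norm, $q$ is $\sqrt{n+1}$-Lipschitz in the coefficients of $l$ and $2$-Lipschitz in $\rho$. Since $z$ takes values in $\{0,\pm1\}$, the function $q$ does not depend on $\rho$ once $\rho\ge\sqrt{n+1}$. Hence $\mathcal F$ has an $n^{-2}$-net in the supremum norm of size $e^{O(n\log n)}$.

Bernstein's inequality and a union bound give the first estimate for all pairs of net points. Passing to $\mathcal F$ changes each product by $O(n^{-3/2})=O(\eta)$.

Now let $q'$ range over the affine functions of unit norm. This shows that $X^TX=I+O(\eta)$, and that $X^T\bar q$ is within Euclidean distance $O(\eta)$ of the coefficient vector of $q-\Pi q$. The remaining claims follow from $Q=X(X^TX)^{-1}X^T$. ∎

### B.2 The Frame of Pair Features

**Lemma B.2.** *Under (1), $\mathbb E\|H\|_F^2\le m^2/p$ and $\mathbb E\|H\|^2\lesssim m\log^3n/p=o(1)$.*

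*Proof.* For $\alpha\ne\beta$,
$$H_{\alpha\beta}=\frac1p\sum_e\chi_e(x^\alpha)\chi_e(x^\beta)=\frac{\langle x^\alpha,x^\beta\rangle^2-n}{2p}.$$
Thus $\mathbb EH_{\alpha\beta}^2=1/p$, which gives the first bound. Sub-Gaussian tails give $\mathbb E\max H_{\alpha\beta}^2\lesssim\log^2n/p$.

Fix $V$ and condition on the examples in $V$. The columns $(H_{\alpha\beta})_{\alpha\in V}$, for $\beta\notin V$, are then independent, with second moment matrix $(I+H_{V,V})/p$. Applying (T2) to their outer products gives
$$\mathbb E\|H_{V,V^c}\|^2\lesssim\frac mp\big(1+\mathbb E\|H\|+\log^3n\big).$$
By decoupling and Jensen's inequality, the same bound holds for $\mathbb E\|H\|^2$. Since $\mathbb E\|H\|\le1+\mathbb E\|H\|^2$ and $m/p\to0$, we can absorb this term into the left side. ∎

For the rest of this appendix assume (2), and put $s=\lfloor m/\log^6n\rfloor$. Note that $s\gg n$.

**Lemma B.3.** *With high probability, uniformly over sets $E$ of at most $2s$ pairs, the submatrix $\Phi_E$ satisfies $\Phi_E^T\Phi_E=I+o(1)$ and $Q\Phi_E=o(1)$. Also, for every $\Delta$,*
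$$\|K_\Delta\|\le2\|\Delta\|_\infty+2\|\Delta\|_1/s. \tag{6}$$

*Proof.* Apply (T3) to the functions $1,x_i,\chi_e$, with sparsity $3s$ and $\varepsilon=O(1/\log n)$. The Gram matrix of $[X,\Phi_E]$ is then $I+o(1)$, which gives the first two claims.

For (6), sort the coordinates of $\Delta$ by decreasing magnitude and cut them into blocks of size $s$. Each block contributes at most twice its largest magnitude to $\|K_\Delta\|$. For every block after the first, this magnitude is at most the average magnitude in the preceding block. ∎

**Lemma B.4.** *With high probability, for every $\Delta$,*
$$\|K_\Delta\|_F^2\ge\tfrac1{10}\|\Delta\|_2^2,\qquad \|PK_\Delta P\|_F^2\ge\tfrac12\|K_\Delta\|_F^2 .$$

*Proof.* Let $\Lambda_\beta$ be the $p\times p$ diagonal matrix with entries $\chi_e(x^\beta)$. Let $\Phi^V$ be $\Phi$ with the rows outside $V$ set to zero. For $\beta\notin V$, column $\beta$ of $(K_\Delta)_{V,V^c}$ is $m^{-1/2}\Phi^V\Lambda_\beta\Delta$. For any fixed matrix $W$, orthonormality gives $\mathbb E\,\Lambda_\beta W\Lambda_\beta=\operatorname{diag}(W)$.

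*First inequality.* Take $V=\{1,\dots,\lfloor m/2\rfloor\}$ and $W=(\Phi^V)^T\Phi^V$. Then
$$\|K_\Delta\|_F^2\ge\Delta^TR\Delta,\qquad R=\frac1m\sum_{\beta\notin V}\Lambda_\beta W\Lambda_\beta .$$
By Lemma B.2, $\|W\|\le(p/m)\|I+H\|\le2p/m$ with high probability. Condition on examples in $V$ for which $\|W\|\le2p/m$. Then $\mathbb ER=|V||V^c|m^{-2}I\succeq I/5$, and each summand has norm at most $2p/m^2$. By (T2), $R\succeq I/10$ except with probability $pe^{-m^2/(80p)}\to0$.

*Second inequality.* Since $\|PK_\Delta P\|_F^2\ge\|K_\Delta\|_F^2-2\|QK_\Delta\|_F^2$, it suffices to show that $\|QK_\Delta\|_F=o(1)\|K_\Delta\|_F$ uniformly in $\Delta$.

The diagonal part of $K_\Delta$ is a multiple of $I$. It therefore contributes at most $\sqrt{(n+1)/m}\,\|K_\Delta\|_F$.

For the off-diagonal part, fix any $V$ and define $\mathcal T_V\Delta=X^T(K_\Delta)_{V,V^c}$, as an operator from the Euclidean norm to the Frobenius norm. Then
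$$\|\mathcal T_V\|^2=\Big\|\frac1m\sum_{\beta\notin V}\Lambda_\beta W\Lambda_\beta\Big\|,\qquad\text{now with } W=(\Phi^V)^TXX^T\Phi^V .$$
This $W$ depends only on the examples in $V$.

Each diagonal entry of $W$ is a sum of $n+1$ squares. Each quantity squared is $1/m$ times a sum of at most $m$ independent uniform signs. Hence $\mathbb E\max_eW_{ee}\lesssim n\log n/m$. By Lemma B.2 and Cauchy–Schwarz,
$$\mathbb E\|W\|\le(p/m)\,\mathbb E\big[\|I+H\|\,\|X\|^2\big]\lesssim p/m .$$
Applying (T2) conditionally on the examples in $V$ gives
$$\mathbb E\|\mathcal T_V\|^2\lesssim\frac{n\log n}m+\frac{p\log n}{m^2}=o(1).$$

By decoupling and Markov's inequality, with high probability $X^T$ times the off-diagonal part of $K_\Delta$ has Frobenius norm $o(1)\|\Delta\|_2$, uniformly in $\Delta$. Since $X^TX=I+o(1)$, the same holds with $Q$ in place of $X^T$. The first inequality now completes the proof. ∎

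**Lemma B.5.** *For an absolute constant $C$, put*
$$\kappa=\Big(\frac{n^{3/2}}m+\sqrt{\frac mn}+\frac{m^{3/2}}{n^2}\Big)\log^Cn .$$
*With high probability, every $\Delta$ with $\sum_e\Delta_e=0$ satisfies*
$$\big|\operatorname{tr}\big((P+PHP)^{-2}K_\Delta\big)\big|\le\kappa\|K_\Delta\|_F .$$

*Proof.* Write $Q=Q_0+uu^T$, where $Q_0$ projects onto the span of $\bar x_1,\dots,\bar x_n$ and $\|u\|\le1$. When $\|H\|\le1/2$, expanding the inverse gives
$$(P+PHP)^{-2}=I-Q_0-2H+N,$$
where
$$\|N\|_F\le1+2\|H-PHP\|_F+O(\|H\|\|H\|_F)\lesssim1+\sqrt n\,\|H\|+\|H\|\|H\|_F .$$
By Lemma B.2 and Markov's inequality, $\|N\|_F\le\kappa/3$ with high probability. The term $I$ contributes $\operatorname{tr}K_\Delta=0$. It remains to treat $Q_0$ and $H$.

Multiply each example $x^\alpha$ by an independent uniform sign. This preserves the law of the sample and fixes every $\phi_e$. It conjugates $Q_0$ by the diagonal matrix of signs. Over these signs, $\phi_e^TQ_0\phi_e$ has mean $\operatorname{tr}Q_0/m$ and variance at most $2\|Q_0\|_F^2/m^2\le2n/m^2$. Hence
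$$\mathbb E\sum_e\big(\phi_e^TQ_0\phi_e-\operatorname{tr}Q_0/m\big)^2\le n^3/m^2 . \tag{7}$$

Next, let $z^{\alpha\beta}$ be the coordinatewise product of $x^\alpha$ and $x^\beta$. These vectors, for $\alpha<\beta$, are uniform and pairwise independent. We have
$$\phi_e^TH\phi_e=\frac2{mp}\sum_{\alpha<\beta}\sum_{e'}(\chi_e\chi_{e'})(z^{\alpha\beta}).$$
For fixed $e$ the characters $\chi_e\chi_{e'}$ are distinct. The mean is therefore $(m-1)/p$ and the variance is at most $2/p$, so
$$\mathbb E\sum_e\big(\phi_e^TH\phi_e-(m-1)/p\big)^2\le2. \tag{8}$$

Since $\sum_e\Delta_e=0$, the centering terms in (7) and (8) do not affect $\operatorname{tr}(Q_0K_\Delta)$ or $\operatorname{tr}(HK_\Delta)$. By Markov's inequality and Cauchy–Schwarz, with high probability both traces are at most $(n^{3/2}/m+1)\log n\,\|\Delta\|_2$ in absolute value. Lemma B.4 finishes the proof. ∎

## C The Optimal Weights on Pairs

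Assume the setting of Observation 5.2 or 6.1, and work on the events of Appendix B. Let $G$ have as columns the sample vectors of the coordinates of $g$. Define
$$M=P+\theta^{-1}PGG^TP,\qquad \tau_e=\sqrt{1+\|\hat g(e)\|^2/\theta}-1,\qquad J=\{e:\tau_e>0\}.$$
For a feature readout, $M=P$ and $J$ is empty, whatever the value of $\theta$. In all cases $|J|$, $\max_e\tau_e$ and $\operatorname{tr}(M-P)$ are bounded.

Put $T=1+\max_e\tau_e$, and let $t$ minimize
$$F(t)=\sum_et_e+\operatorname{tr}\big((PK_tP)^{-1}M\big)\quad\text{over }[0,T]^p .$$
We set $F=\infty$ where the inverse does not exist. Since $M\succeq P$, the function $F$ is lower semicontinuous, so the minimum is attained. Write
$$\mathcal K=PK_tP,\qquad B=\mathcal K^{-1}M\mathcal K^{-1}.$$

**Proposition C.1.** *The following hold.*

1. *$\|t-(m/p)\mathbf 1\|_1=o(m)$ and $\max_e|t_e-\tau_e|=o(1)$.*
2. *$K_t=I+\sum_{e\in J}\tau_e\phi_e\phi_e^T+o(1)$.*
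3. *$\psi_e^TB\psi_e\le1$ for every $e$, with equality when $t_e>0$.*
4. *$B=P+o(1)$ for a feature readout and in case (a). In case (b), $\|B-P\|\le2/C_0+o(1)$.*

*Proof. Step 1: the total weight.* Write $\sum_et_e=\lambda m$. Since $\operatorname{tr}\mathcal K\le\lambda m$, Cauchy–Schwarz gives
$$F(t)\ge\lambda m+\frac{(m-n-1)^2}{\lambda m}.$$
Since $H=o(1)$, we also have $F(t)\le F((m/p)\mathbf 1)=(2+o(1))m$. Thus $\lambda=1+o(1)$. By (6), $\|\mathcal K\|\lesssim\log^6n$.

*Step 2: the weights are nearly uniform.* Compare $t$ with the feasible point $t^0=(\lambda m/p)\mathbf 1$. Put $\Delta=t-t^0$, so that $\sum_e\Delta_e=0$, and put $\mathcal K_0=PK_{t^0}P=\lambda(P+PHP)$.

From $F(t)\le F(t^0)$, $M\succeq P$ and $\operatorname{tr}(M-P)=O(1)$, we get
$$\operatorname{tr}\mathcal K^{-1}-\operatorname{tr}\mathcal K_0^{-1}\le O(1).$$
Applying the resolvent identity twice gives
$$\operatorname{tr}\mathcal K^{-1}-\operatorname{tr}\mathcal K_0^{-1}=-\operatorname{tr}(\mathcal K_0^{-2}K_\Delta)+\|\mathcal K^{-1/2}PK_\Delta P\mathcal K_0^{-1}\|_F^2 .$$
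The last term is at least $\|PK_\Delta P\|_F^2/(\|\mathcal K\|\|\mathcal K_0\|^2)$. Lemmas B.4 and B.5 therefore yield
$$\|K_\Delta\|_F^2\lesssim(1+\kappa\|K_\Delta\|_F)\log^6n .$$
As $\kappa\ge1$, it follows that $\|\Delta\|_2\lesssim\|K_\Delta\|_F\lesssim\kappa\log^6n$. Hence, for $A$ large enough,
$$\frac{\|\Delta\|_1}s\le\frac{\sqrt p\,\|\Delta\|_2}s\lesssim\Big(\frac{n^{5/2}}{m^2}+\sqrt{\frac nm}+\frac{\sqrt m}n\Big)\log^{C+12}n=o(1). \tag{9}$$
This proves the first half of claim 1.

*Step 3: the individual weights.* Let $E$ consist of $J$ and the $s$ pairs with the largest $|\Delta_e|$. Outside $E$ we have $|\Delta_e|\le\|\Delta\|_1/s=o(1)$, and so $t_e=o(1)$. By (6) and (9), these coordinates contribute $o(1)$ to $K_\Delta$. Since $K_{t^0}=I+o(1)$ and $m/p\to0$,
$$K_t=I+\Phi_E\operatorname{diag}(t_E)\Phi_E^T+o(1). \tag{10}$$

By Lemma B.3, $P\Phi_E$ is within $o(1)$ of a matrix $U$ with orthonormal columns in the range of $P$. The weights are bounded by $T$, so $\mathcal K=P+U\operatorname{diag}(t_E)U^T+o(1)$. Uniformly in $e\in E$, this gives
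$$\mathcal K^{-1}\psi_e=\frac{\psi_e}{1+t_e}+o(1). \tag{11}$$
Lemma B.1 gives $\psi_e^TM\psi_e=(1+\tau_e)^2+o(1)$, and therefore
$$\psi_e^TB\psi_e=\Big(\frac{1+\tau_e}{1+t_e}\Big)^2+o(1)\qquad(e\in E).$$

Now $\partial F/\partial t_e=1-\psi_e^TB\psi_e$. If $t_e>0$, optimality forces $\psi_e^TB\psi_e\ge1$, so $t_e\le\tau_e+o(1)$. Thus no coordinate equals $T$. Optimality then forces $\psi_e^TB\psi_e\le1$ for every $e$, so $t_e\ge\tau_e-o(1)$ on $E$. This proves claims 1 and 3, and claim 2 follows from (10).

*Step 4: the dual matrix.* By claim 2,
$$\mathcal K=P+\sum_{e\in J}\tau_e\psi_e\psi_e^T+o(1),$$
and these $\psi_e$ are orthonormal up to $o(1)$.

For a feature readout, and in case (a), each column of $PG$ is a multiple of a single $\psi_e$. Hence
$$M=P+\sum_{e\in J}(2\tau_e+\tau_e^2)\psi_e\psi_e^T=\mathcal K^2+o(1),$$
so $B=P+o(1)$.

In case (b), Lemma B.1 gives $\|M-P\|\le1/C_0+o(1)$. Also $\tau_e\le1/(2C_0)$, so $\|\mathcal K^{-2}-P\|\le1/C_0+o(1)$, and $\|\mathcal K^{-1}\|\le1+o(1)$. The claim follows from
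$$B-P=\mathcal K^{-1}(M-P)\mathcal K^{-1}+(\mathcal K^{-2}-P).\qquad∎$$

## D Proofs of Observations

### D.1 Proof of Observation 4.1

Let $y(x)=|w\cdot x+b|$, so that $\Pi h=\sqrt2\,\Pi y$. Put $b_0=\min(1/2,c_0/8)$, with $c_0$ as in (T1).

*Large bias.* Suppose that $|b|\ge b_0$. Flipping $x_i$ changes $y$ by at most $2|w_i|$, so $\sum_S|S|\hat y(S)^2\le1$. Let $y_{\rm odd}(x)=(y(x)-y(-x))/2$. Comparing coefficients degree by degree gives
$$2\|\Pi y\|^2+\|y_{\rm odd}\|^2\le\sum_S|S|\hat y(S)^2\le1 .$$
We have $|y_{\rm odd}|=\min(|w\cdot x|,|b|)$. Since $\mathbb E(w\cdot x)^4\le3$, the Paley–Zygmund inequality gives $\Pr((w\cdot x)^2\ge1/2)\ge1/12$. Hence $\|\Pi h\|^2\le1-b_0^2/12$.

*Small bias.* Suppose that $|b|<b_0$. Then $|b|\le\delta\le3/2$. Let $\tilde w=(w,b)/\sqrt{1+b^2}$, a unit vector in $\mathbb R^{n+1}$. We claim that its distance to the set $\mathcal W$ of that dimension is at least $\delta/8$.

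- Points of $\mathcal W$ with last coordinate zero are at distance at least $\delta-b^2/2\ge3\delta/4$.
- The other points are at distance at least $1/\sqrt2-1/2\ge\delta/8$.

By symmetry, $y$ has the same law as $\sqrt{1+b^2}\,|\tilde w\cdot\tilde x|$ for $\tilde x$ uniform on $\{-1,1\}^{n+1}$. Thus (T1) gives
$$\|\Pi y\|^2\le\operatorname{Var}y\le(1+b^2)\Big(\frac12-\frac{c_0\delta}8\Big)\le\frac12+\frac{b_0\delta}2-\frac{c_0\delta}8\le\frac12-\frac{c_0\delta}{16}.$$

The inequality follows with $c=\min(b_0^2/12,c_0/8)$. For a pair neuron, $\Pi h=\pm\chi_e$. ∎

### D.2 Proof of Observation 5.1

*Upper bound.* The identity
$$\chi_e=\frac1{\sqrt2}\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\sigma\Big(\frac{\epsilon x_i+\epsilon'x_j}{\sqrt2}\Big)$$
computes $\chi_e$ at cost $\sqrt8$, with no bias or skip connection.

In each of the $k_y$ blocks of names, give $\chi_e$ the coefficient vector $(r\sqrt m/p)(I+H)^{-1}\phi_e$. Since $(m/p)\sum_e\phi_e\phi_e^T=I+H$, this fits the names exactly. By Lemma B.2 the cost is at most $(1+o(1))r\sqrt{8k_ym}$. Each compositional output $x_i=\sigma(x_i)-\sigma(-x_i)$ costs a further $2$, and the total of these costs is negligible by assumption.

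*Lower bound.* Take any fitting network. Let $\bar h_\nu$ be $\sqrt{8/m}$ times the vector of activations of neuron $\nu$ on the training set.

The vector $(v_\nu\cdot\xi^\alpha)_\alpha$ has norm at most $r\sqrt{k_x}$. Deleting $v_\nu$ therefore moves $\bar h_\nu$ by at most $\sqrt{8k_xr^2/m}=o(1)$.

Put $\omega=\|w_\nu\|$. Let $\mu$ be the smaller of $1$ and the distance from $(w_\nu,b_\nu)/\omega$ to $\mathcal W\times\{0\}$, with $\mu=1$ if $\omega=0$. By (5), Lemma B.1 and Observation 4.1,
$$\|P\bar h_\nu\|\le\omega(1-c\mu/2)+o(1)\le1-\max(1-\omega,\;c\mu/2)+o(1).$$
The triangle inequality gives $\min(d_\nu,1)\le\mu+\sqrt{2(1-\omega)}$, so $\min(d_\nu,1)^2\le2\mu+4(1-\omega)$. Hence, for an absolute $c'>0$ and uniformly over neurons,
$$\|P\bar h_\nu\|\le1-c'\min(d_\nu,1)^2+o(1).$$

Sum the $k_y$ blocks of name outputs and divide by $\sqrt{k_y}$. This replaces each $a_\nu$ by a vector $a'_\nu\in\mathbb R^m$ with $\|a'_\nu\|\le\|a_\nu\|$. Applying $P$ removes any skip connection, and the fitting condition becomes
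$$\sum_\nu P\bar h_\nu a_\nu'^{\,T}=r\sqrt{8k_y/m}\;P .$$
Taking traces and using $\operatorname{tr}P\ge m-n-1$, we obtain
$$(1-o(1))\,r\sqrt{8k_ym}\le\sum_\nu\|a_\nu\|\big(1+o(1)-c'\min(d_\nu,1)^2\big).$$
Together with the upper bound, this proves both claims. ∎

### D.3 Proof of Observations 5.2 and 6.1

Use the notation of Appendix C. Put $\varepsilon_0=c/20$ and $C_0=3/\varepsilon_0$. By Proposition C.1, $\|B-P\|\le\varepsilon_0$ for large $n$.

*Step 1: other neurons are strictly worse.* Let $h=\sqrt8\,\sigma(w\cdot x+b)$ with $\|w\|=1$, at distance $\delta>0$ from the pair neurons. We claim that
$$\bar h^TB\bar h<1. \tag{12}$$
If $\delta>1$, then (5), Lemma B.1 and Observation 4.1 give
$$\bar h^TB\bar h\le(1+\varepsilon_0)(1-c+O(\eta))<1 .$$

Suppose that $\delta\le1$, and let $w^*\in\mathcal W$ be a nearest point, with pair $e$. Use (4) with
$$z=\frac{w^*\cdot x}{\sqrt2},\qquad \rho=\frac{\sqrt2}\delta,\qquad l=\frac{(w-w^*)\cdot x+b}\delta .$$
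This gives $q\in\mathcal F$ such that $h=\pm\chi_e+\sqrt2\,\delta q+\text{affine}$. Consequently
$$\bar h^TB\bar h=\psi_e^TB\psi_e\pm2\sqrt2\,\delta\,\psi_e^TB\bar q+2\delta^2\bar q^TB\bar q,$$
$$\|\Pi h\|^2=1\pm2\sqrt2\,\delta\,\langle\chi_e,\Pi q\rangle+2\delta^2\|\Pi q\|^2 .$$
We have $\psi_e^TB\psi_e\le1$ and $\|\bar q\|\le2$. Replacing $B$ by $P$ in the last two terms of the first line costs at most $14\varepsilon_0\delta$. By Lemma B.1, those terms then differ from their counterparts in the second line by $O(\eta\delta)$. Observation 4.1 now gives
$$\bar h^TB\bar h\le1-\delta\big(c-14\varepsilon_0-O(\eta)\big)<1 .$$
The error terms are proportional to $\delta$, so (12) holds simultaneously for all $\delta>0$.

*Step 2: the minimizers.* Let $Y$ be $m^{-1/2}$ times the matrix whose rows are the training outputs. Then $PYY^TP=\theta M$. Put
$$Z=\theta^{-1/2}\mathcal K^{-1}PY,\qquad\text{so that } ZZ^T=B .$$
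Let $h_\nu$ be $\sqrt8$ times the activation of neuron $\nu$. A hidden layer can be completed to a fitting network by a skip connection exactly when
$$\sum_\nu P\bar h_\nu a_\nu^T=\sqrt8\,PY. \tag{13}$$
Take the Frobenius inner product of (13) with $Z$. By (12) and claim 3 of Proposition C.1,
$$\sqrt8\,\langle Z,PY\rangle=\sum_\nu a_\nu\cdot Z^T\bar h_\nu\le\sum_\nu\|a_\nu\|. \tag{14}$$
Equality holds only if every neuron is a pair neuron and $a_\nu=\|a_\nu\|Z^T\bar h_\nu$.

For each $e$ with $t_e>0$, take a pair neuron with $\Pi h=\chi_e$ and output vector $\sqrt{8\theta}\,t_eZ^T\psi_e$. These neurons satisfy (13), because $\mathcal KZ=\theta^{-1/2}PY$. They attain equality in (14), because $\|Z^T\psi_e\|=1$. Hence a minimizer exists, and every minimizer consists of pair neurons.

Let a minimizer give total weight $\sqrt{8\theta}\,t'_e$ to pair $e$. The equality condition and (13) give $PK_{t'}PZ=\mathcal KZ$. The range of $Z$ is the range of $P$, so $PK_{t'-t}P=0$. Lemma B.4 then gives $t'=t$.

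Every minimizer therefore computes, on the cube,
$$\sqrt\theta\sum_et_e\,\chi_e\,Z^T\psi_e+\text{affine}. \tag{15}$$
The affine part is determined by the training set, because $X$ has full column rank. Near uniformity of the weights is claim 1 of Proposition C.1. This proves the three conclusions of Observation 5.2 in both settings.

*Step 3: the compositional outputs.* In the setting of Observation 6.1, equation (15) gives
$$f_g=\sum_e\gamma_e\chi_e+l,\qquad \gamma_e=t_eG^T\mathcal K^{-1}\psi_e,$$
with $l$ affine. For $e\in J$, equation (11), Proposition C.1 and Lemma B.1 give
$$\gamma_e=\frac{\tau_e}{1+\tau_e}\,\hat g(e)+o(1).$$
This is the coefficient of $\chi_e$ in $g_\theta$. For the other pairs,
$$\sum_{e\notin J}\|\gamma_e\|^2\le\max_{e\notin J}t_e\cdot\sum_et_e\|G^T\mathcal K^{-1}\psi_e\|^2=\max_{e\notin J}t_e\cdot\operatorname{tr}(G^T\mathcal K^{-1}G)=o(1).$$

On the sample, $\sum_e\gamma_e\chi_e$ has matrix $K_tP\mathcal K^{-1}G$. Applying $Q$ to the fitting condition shows that $l$ has sample matrix
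$$QG-QK_tP\mathcal K^{-1}G .$$
By claim 2 of Proposition C.1 and Lemma B.3, $QK_tP=o(1)$. Lemma B.1 then gives $\|l-(g-\Pi g)\|=o(1)$.

Parseval's identity yields $\|f_g-g_\theta\|\to0$. Formula (3) is the value of $\|g-g_\theta\|^2$. ∎

### D.4 Proof of Observation 6.2

Suppose that $g$ depends on the first $k$ features. On the cube,
$$g(x)=\sum_{y\in\{-1,1\}^k}g(y)\,\sigma\Big(\sum_{i\le k}y_ix_i-k+1\Big).$$
The cost of this network does not depend on $n$, so every minimizer has cost $O(1)$.

By (5), and since the coordinates of $g$ lie in $\mathcal F$, each coordinate of $f_g-g$ has the form $\sum_\nu\beta_\nu q_\nu+l$. Here $q_\nu\in\mathcal F$, $\sum_\nu|\beta_\nu|=O(1)$, and $l$ is affine. This function vanishes on the sample, so $\|\bar l\|=O(1)$. Lemma B.1 then gives $\|l\|=O(1)$.

The function is therefore a linear combination of members of $\mathcal F$ whose coefficients have bounded absolute sum. By Lemma B.1, its mean square on the cube differs by $O(\eta)$ from its mean square on the sample, which is zero. ∎
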